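# Sharp Sample Growth Thresholds for a Nonlinear Lagrange Algorithm for Linear Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

The nonlinear Lagrange (exponential multiplier) algorithm with a fixed controlling parameter $t$ is studied when its $k$th iteration uses the first $N_k$ observations of one random sample. The problems considered are stochastic minimax problems with affine component functions and a nonempty bounded solution set, whose random coefficients have finite second moments and a bounded joint density. It is proven that they fall into exactly three types. For nondegenerate problems, the iterates converge with probability one for every nondecreasing $N_k\to\infty$. For degenerate problems with a unique solution and $N_k\sim k^\alpha(\ln k)^{-\beta}$, $\alpha>0$, they converge if and only if $\alpha>2$, or $\alpha=2$ and $\beta<1$. For problems with several solutions, none of these schedules suffices, and $N_k\sim e^{\mu k}$ suffices if and only if $\mu>2\Delta/t$, where $\Delta$ is an explicit constant of the problem. Whenever one of these schedules fails, the iterates are unbounded with probability one.

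## 1. Introduction

This paper is concerned with the stochastic minimax problem

$$\min_{x\in\Re^n}F(x),\qquad F(x)=\max_{i\in I}g_i(x),\qquad g_i(x)=\mathbb E[f_i(x,\omega)],\tag{1}$$

where $I=\{1,\dots,m\}$. Given observations $\omega^1,\omega^2,\dots$, let $\hat g_{N,i}(x)=N^{-1}\sum_{l\le N}f_i(x,\omega^l)$. Building on [2, 3], He, Nie, and Wang [1] proposed to alternate an exponential update of the multiplier $u$ with minimization of the sample average approximation (SAA) function

$$\hat G_N(x,u,t)=t\ln\sum_{i\in I}u_ie^{\hat g_{N,i}(x)/t}.\tag{2}$$

They proved local convergence under linear independence, strict complementarity, and second order conditions. Their argument lets $N\to\infty$ with the iteration number $k$ fixed, and then lets $k\to\infty$. A single run can in general approach a solution of (1) only if the sample grows as the run proceeds. This raises the question of how fast $N$ must grow with $k$.

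For exact convex data, Tseng and Bertsekas [4] proved convergence of the multipliers and asymptotic optimality of averaged primal iterates; see [5, 6] for further results on averages. Exponential penalty paths are known to select a lexicographic minimax solution under suitable hypotheses [7, 8]. Errors in multiplier methods are usually controlled by summability or relative error criteria [9–11], and sample size schedules for other recursions are studied in [12]. For sample means, summability suggests the rule $\sum_kN_k^{-1/2}<\infty$. We know of no earlier necessary growth condition for the algorithm of [1].

We answer the question for affine $f_i(\cdot,\omega)$ whose coefficients have finite second moments and a bounded joint density, assuming that the solution set is nonempty and bounded. The types and the depth $\Delta$ are given in Definition 3.

| Type | Schedules considered | The iterates converge |
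|---|---|---|
| I: nondegenerate | all nondecreasing $N_k\to\infty$ | always |
| II: degenerate, one solution | $N_k\sim k^\alpha(\ln k)^{-\beta}$, $\alpha>0$ | iff $\alpha>2$, or $\alpha=2$ and $\beta<1$ |
| III: several solutions | $N_k\sim e^{\mu k}$, $\mu>0$ | iff $\mu>2\Delta/t$ |

In the failing cases the iterates are unbounded with probability one, although exact SAA solutions are consistent [13]. The summability rule is thus neither necessary nor sufficient. Problems of type II satisfy every assumption of [1] except linear independence. We also find the limit law of the iterates for type I and subquadratic polynomial growth, and show that strictly convex problems have no threshold.

Section 2 collects the assumptions and tools. Section 3 states the algorithm and proves the convergence and divergence theorems. Examples are given in Section 4 and conclusions in Section 5.

## 2. Preliminaries

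This section lists the assumptions, defines the three types, and records the auxiliary results. Write $f=(f_1,\dots,f_m)^T$, let $v^*$ be the optimal value of (1), and let $\Gamma$ be the unit simplex in $\Re^m$.

(A1) $f(x,\omega)=A(\omega)x+b(\omega)$, the coefficients have finite second moments, and the solution set of (1) is nonempty and bounded.

(A2) The observations are independent and identically distributed, and $N_1\le N_2\le\cdots$ are deterministic positive integers tending to infinity.

(A3) The coefficient vector $(A(\omega),b(\omega))$ has a bounded density on $\Re^{m(n+1)}$.

Assumptions (A1) and (A2) are in force throughout Sections 2 and 3. Assumption (A3) is used only where stated; it implies that the covariance of the coefficients is nonsingular.

Let $A=\mathbb E A(\omega)$ have rows $a_i^T$, and let $b=\mathbb Eb(\omega)$. The set of Kuhn-Tucker multipliers is the polytope
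$$U=\{u\in\Gamma: A^Tu=0,\ b^Tu=v^*\}.$$
A set $T\subset I$ is called *spanning*, or *positively spanning*, if the linear, or nonnegative, combinations of the $a_i$ with $i\in T$ fill $\Re^n$. By (A1), $I$ is positively spanning and $F$ is coercive.

**Definition 1.** A set $T\subset I$ is *balanced* if there is no $d$ with $a_i^Td\le0$ for all $i\in T$ and strict inequality for some $i\in T$. Equivalently, by Stiemke's theorem, $\sum_{i\in T}q_ia_i=0$ for some strictly positive $q_i$. For $r\ge0$, set
$$T_r(x)=\{i:g_i(x)\ge F(x)-r\}.$$
The *nucleolus* $x^*$ is the point that lexicographically minimizes the vector of values $g_i(x)$ sorted in decreasing order.

Such a point exists by compactness. The next lemma is a form of Kohlberg's criterion [14], and it also shows that $x^*$ is unique.

**Lemma 2.** *(i) Every $T_r(x^*)$ is balanced.*

*(ii) If $T_r(x)$ and $T_r(x')$ are balanced for $0\le r\le\theta$ and $T_\theta(x')$ is spanning, then $x=x'$.*

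*Proof.* (i) A small step in a direction $d$ violating balancedness would decrease the sorted vector lexicographically.

(ii) Both points are optimal, since their sets $T_0$ are balanced. Suppose $x\ne x'$. Let $h$ be the largest of the numbers $g_i(x),g_i(x')$ over those $i$ for which the two differ. The spanning assumption gives $h\ge v^*-\theta$. Say $h$ is attained at $x$; the rest of the argument is symmetric. On $T_{v^*-h}(x)$ we have $g_i(x')\le g_i(x)$, with one strict inequality. This contradicts balancedness. □

**Definition 3.** The *depth* of (1) is
$$\Delta=\min\{r\ge0:T_r(x^*)\text{ is spanning}\}.$$
The problem is of *type I* if the support of every $u\in U$ is spanning. It is of *type II* if it has a unique solution and is not of type I. It is of *type III* if it has more than one solution.

Put $I_0=T_0(x^*)$. Since $I_0$ is balanced, $\Delta=0$ holds exactly when $I_0$ is positively spanning, that is, when the solution is unique. Multipliers in $U$ are supported in $I_0$, so type I implies $\Delta=0$. Hence the three types are disjoint and exhaustive.

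For $v\in\Re^m_+$, set $H(v)=A^T\mathrm{diag}(v)A$ and, when $H(v)$ is invertible, $P(v)=H(v)^{-1}A^T\mathrm{diag}(v)$. For $p\in\Re^m$, let $\Xi(p)$ be the unique minimizer of $\sum_i\exp((a_i^TX+p_i)/t)$ over $X\in\Re^n$. Let $v_i(p)$ be the $i$th term of this sum at the minimizer.

**Lemma 4.** *The map $\Xi$ is globally Lipschitz, with derivative $-P(v(p))$. There is a constant $C$ such that, for every $p$, $v=v(p)$, and every nonempty $T\subset I$,*

$$\|P(v)\mathbf 1_T\|\le C\,\frac{\max_{i\notin T}v_i}{\min_{i\in T}v_i},\tag{3}$$

*where an empty maximum is zero.*

*Proof.* Differentiating $A^Tv(p)=0$ gives the derivative. For a matrix $A$ of full column rank, $\sup_{v>0}\|P(v)\|<\infty$ by the theorem of Stewart [15] and Todd [16]. This gives the Lipschitz property.

The vector $r=\sum_{i\in T}v_ia_i=-\sum_{i\notin T}v_ia_i$ lies in the span of the $a_i$ with $i\in T$. So it can be written as $\sum_{i\in T}z_ia_i$ with $\|z\|\le C\|r\|$. Then $P(v)\mathbf 1_T=P(v)z'$, where $z_i'=z_i/v_i$ on $T$ and $z'_i=0$ elsewhere. This proves (3). □

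Besides the classical limit theorems and the Hewitt-Savage zero-one law, we use the following results.

**Lemma 5.** *(i) (Robbins and Siegmund [17]) Let $W_k,\eta_k\ge0$ be adapted and satisfy $\mathbb E[W_{k+1}\mid\mathscr F_k]\le(1+\eta_k)W_k$. Then $W_k$ has a finite limit almost surely on $\{\sum\eta_k<\infty\}$.*

*(ii) (Newman and Wright [18]) The partial sums $S_j$ of centered, square integrable, associated random variables satisfy $\mathbb E(\max_{1\le j\le k}S_j)^2\le\mathbb ES_k^2$. Nondecreasing functions of independent random variables are associated.*

## 3. The Algorithm with Growing Samples and Its Convergence

The following is the algorithm of [1] with a sample that grows between iterations. The stopping test is omitted, since we study the whole sequence.

**Algorithm 6.**

*Step 1.* Choose $t>0$ and $u^0\in\Gamma$ with positive components. Set $k=1$.

*Step 2.* Let $x^k$ be the least norm minimizer of $\hat G_{N_k}(\cdot,u^{k-1},t)$. If there is no minimizer, take $x^k=0$.

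*Step 3.* Update the multiplier by

$$u_i^k=\frac{u_i^{k-1}e^{\hat g_{N_k,i}(x^k)/t}}{\sum_{j\in I}u_j^{k-1}e^{\hat g_{N_k,j}(x^k)/t}},\qquad i\in I.\tag{4}$$

*Step 4.* Increase $k$ by one and go to Step 2.

For the analysis, translate $x$ and subtract a constant from all the $f_i$ so that $x^*=0$ and $v^*=0$. This preserves the assumptions. Now $b\le0$, and $b_i=0$ exactly on $I_0$.

Write the sample means of the coefficients at iteration $k$ as $A+E_k$ and $b+e_k$. By the law of the iterated logarithm, almost surely

$$\|E_k\|+\|e_k\|\le N_k^{-1/2+o(1)}.\tag{5}$$

In particular, the rows of $A+E_k$ positively span $\Re^n$ for large $k$, and Step 2 then has a unique minimizer. Define
$$X_k=\sum_{j\le k}x^j,\qquad B_k=\sum_{j\le k}e_j,\qquad R_k=B_k+\sum_{j\le k}E_jx^j.$$
By (4), $u^k_i$ is proportional to $\exp(y_i^k/t)$, where

$$y^k=AX_k+kb+R_k+t\ln u^0.\tag{6}$$

The optimality condition in Step 2 reads, for all large $k$,

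$$A^Tu^k=-E_k^Tu^k.\tag{7}$$

The covariance of $B_k$ is $s_k^2$ times that of $b(\omega)$, where

$$s_k^2=\sum_{i,j\le k}\frac1{\max(N_i,N_j)}=\sum_{j\le k}\frac{2j-1}{N_j}\ \ge\ \frac{k^2}{N_k}.\tag{8}$$

Below, $C$ and $\gamma$ denote positive constants that may change from line to line. In pathwise estimates they may depend on the sample path.

We first control the accumulated error without assuming that the iterates are bounded.

**Lemma 7.** *The following statements hold with probability one.*

*(i) If $\Delta=0$, then $\|X_k\|\le C(1+\|R_k\|)$.*

*(ii) $X_k=O(k)$. If $\Delta=0$ and $B_k=O(\psi_k)$ almost surely for a deterministic nondecreasing sequence $\psi_k>0$, then $X_k=O(\psi_k)$.*

*(iii) If $\varphi_k\uparrow\infty$ is deterministic and $X_k=O(\varphi_kN_k^{1/4})$ almost surely, then $R_k-B_k=o(\varphi_k)$. In particular, $R_k=o(k)$.*

*Proof.* (i) The entropy of $u^k$ is at most $\ln m$, so $\max_iy_i^k\le(u^k)^Ty^k+t\ln m$. Also $q^Ty^k=q^TR_k+O(1)$ for $q\in U$. Hence (6), (7), and $b\le0$ give

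$$\max_{q\in U}q^TR_k-C\le\max_iy_i^k\le(u^k)^TR_k+\|E_k\|\|X_k\|+C.\tag{9}$$

Since $I$ is positively spanning, $\max_iy_i^k\ge\gamma\|X_k\|-Ck-\|R_k\|$. As $E_k\to0$, it follows that $\|X_k\|\le C(k+\|R_k\|)$. If $\Delta=0$, use $I_0$ in place of $I$, which replaces $k$ by $1$.

(ii) Summation by parts gives

$$R_k=B_k+E_kX_k-Q_k,\qquad Q_k=\sum_{j<k}(E_{j+1}-E_j)X_j.\tag{10}$$

For the first assertion take $\psi_k=k$, noting that $B_k=o(k)$. In both cases, the preceding bounds and $E_k\to0$ yield $\|X_k\|\le C(\psi_k+\|Q_k\|)$. Put
$$W_k=1+\|Q_k\|^2/\psi_k^2,\qquad C_k=\|X_k\|/(\psi_k\sqrt{W_k}).$$
The sequence $C_k$ is almost surely bounded and is adapted to $\mathscr F_k=\sigma(\omega^1,\dots,\omega^{N_k})$.

With $\rho_k=1-N_k/N_{k+1}$, we have
$$E_{k+1}-E_k=M_{k+1}-\rho_kE_k.$$
Here $M_{k+1}$ is centered and independent of $\mathscr F_k$, and $\mathbb E\|M_{k+1}\|^2\le c_0\rho_k/N_k$ for a constant $c_0$. Therefore
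$$\mathbb E[W_{k+1}\mid\mathscr F_k]\le\big[(1+C_k\rho_k\|E_k\|)^2+c_0C_k^2\rho_k/N_k\big]W_k.$$
For $0<\delta\le1$ we have $\delta\rho_kN_k^{-\delta}\le N_k^{-\delta}-N_{k+1}^{-\delta}$, and so

$$\sum_k\rho_kN_k^{-\delta}<\infty.\tag{11}$$

By (5), (11), and Lemma 5(i), $W_k$ is bounded. This proves (ii).

(iii) Consider the series $\sum_k(E_{k+1}-E_k)X_k/\varphi_k$. Its drift terms are $O(\rho_kN_k^{-1/8})$, and the conditional variances of its martingale terms are $O(\rho_kN_k^{-1/2})$. It therefore converges almost surely by (11). Kronecker's lemma gives $Q_k=o(\varphi_k)$, and (5) gives $E_kX_k=o(\varphi_k)$. Now use (10). □

The multipliers and the averaged iterates behave well for every schedule.

**Theorem 8.** *With probability one, the sequence $(X_k/k,u^k)$ is bounded and each of its cluster points $(\bar x,\bar u)$ is a Kuhn-Tucker pair. Along the corresponding subsequence,*

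$$u_i^k=\exp\big(-k[F(\bar x)-g_i(\bar x)+o(1)]/t\big).\tag{12}$$

*If also $\|E_k\|\le\exp(-k[\theta+o(1)]/t)$ along this subsequence, then $T_r(\bar x)$ is balanced for $0\le r<\theta$.*

*Proof.* Lemma 7 gives boundedness and $y_i^k/k\to g_i(\bar x)$, which proves (12). Thus $\bar u$ is supported in $T_0(\bar x)$, and $A^T\bar u=0$ by (7).

Suppose that a direction $d$ violates balancedness of $T=T_r(\bar x)$, with $a_j^Td<0$ for some $j\in T$. Multiplying (7) by $d$ gives
$$u_j^k\le C\big(\|E_k\|+\max_{i\notin T}u_i^k\big).$$
For $r<\theta$, this contradicts (12). □

The iterates themselves converge when the sampling error in the slopes is small compared with the curvature supplied by the multipliers.

**Lemma 9.** *On almost every path on which $X_k=o(k)$ and $\|E_k\|/\lambda_{\min}(H(u^k))\to0$, we have $x^k\to0$.*

*Proof.* Let $w_k=H(u^k)^{-1}E_k^Tu^k$, so that $w_k\to0$. For large $k$, the weights $\tilde u_i=u_i^k(1+a_i^Tw_k)$ are positive and satisfy $A^T\tilde u=0$ by (7). Hence $X_k=\Xi(p_k)$, where
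$$p_k=t\ln u^0+kb+R_k+\delta_k,\qquad \delta_k=t\ln(\mathbf 1+Aw_k)\to0.$$
Setting $h_k=E_kx^k+e_k+\delta_k-\delta_{k-1}$, we obtain

$$x^k=[\Xi(p_{k-1}+b)-\Xi(p_{k-1})]+[\Xi(p_k)-\Xi(p_k-h_k)].\tag{13}$$

On the segment from $p_{k-1}$ to $p_{k-1}+b$, Lemma 4 gives $\Xi(p)=o(k)$. Thus $v_i(p)=\exp(k[b_i+o(1)]/t)$ uniformly on the segment. The vector $b$ is a linear combination of the indicators of its upper level sets. Applying (3) to these sets shows that $P(v(p))b=O(e^{-\gamma k})$.

The first bracket in (13) is therefore $O(e^{-\gamma k})$. The second has norm at most $C\|h_k\|=o(1)(1+\|x^k\|)$. Hence $x^k\to0$. □

**Theorem 10.** *Under (A1) and (A2), $x^k\to x^*$ with probability one in each of the following cases:*

*(i) the problem is of type I;*

*(ii) the solution is unique and $s_k=O((\ln k)^\sigma)$ for some $0\le\sigma<1$;*

*(iii) $\liminf_k(\ln N_k)/k>2\Delta/t$;*

*(iv) $A(\omega)$ is deterministic.*

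*Proof.* We check the hypotheses of Lemma 9.

(i) Lemma 7 gives $X_k=o(k)$. By Theorem 8, $u^k$ approaches the compact set $U$, on which $H$ is positive definite.

(ii) Apply Lemma 5(ii) to each coordinate of $\pm e_j$. This gives $\mathbb E\max_{j\le k}\|B_j\|^2\le Cs_k^2$. Fix $\sigma<\sigma'<1$. Markov's inequality and the Borel-Cantelli lemma along $k=2^{2^l}$ show that $B_k=O((\ln k)^{\sigma'})$ almost surely.

By Lemma 7, $X_k$ and $R_k$ obey the same bound. Then (6) gives $u_i^k=k^{-o(1)}$ on the spanning set $I_0$, so $\lambda_{\min}(H(u^k))\ge k^{-o(1)}$. On the other hand, (5) and (8) give $\|E_k\|\le k^{-1+o(1)}$.

(iii), (iv) In both cases $\|E_k\|\le e^{-k\theta/t}$ eventually, for some $\theta>\Delta$. Theorem 8 and Lemma 2 show that every cluster point of $X_k/k$ equals $x^*=0$. Formula (12), applied on the spanning set $T_\Delta(0)$, then gives $\lambda_{\min}(H(u^k))\ge\exp(-k[\Delta+o(1)]/t)$. □

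We now turn to divergence. When the error in the slopes changes direction, (7) can force a very small multiplier to become much larger. By (4), this requires a very large iterate.

For each $T\subset I$ that is not positively spanning, fix a unit vector $d_T$ with $a_i^Td_T\le0$ on $T$. Choose $c\in\Re^n$ with $|c^Td_T|\ge2$ for all these finitely many $T$. For $M\ge1$, call a pair $k<k'$ an *$M$-reversal* if
$$\|\sqrt{N_k}E_k-M\mathbf 1c^T\|\le1\quad\text{and}\quad\|\sqrt{N_{k'}}E_{k'}+M\mathbf 1c^T\|\le1.$$

**Lemma 11.** *(i) Assume (A3), and let $k'=k'(k)$ be deterministic with $\liminf N_{k'}/N_k>1$. For each $M$, with probability one $(k,k')$ is an $M$-reversal for infinitely many $k$.*

*(ii) If (7) holds at both times of an $M$-reversal and $T$ is not positively spanning, then*
$$\max_{i\notin T}\max(u_i^k,u_i^{k'})\ge\gamma M/\sqrt{N_{k'}},$$
*where $\gamma$ depends only on $A$.*

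*Proof.* (i) Along a subsequence on which $N_k/N_{k'}$ converges, $(\sqrt{N_k}E_k,\sqrt{N_{k'}}E_{k'})$ has a nonsingular Gaussian limit. The probability of infinitely many reversals is thus positive. This event is invariant under finite permutations of the observations, so it has probability one.

(ii) By (7), at one of the times $j\in\{k,k'\}$ we have $\sqrt{N_j}\,d_T^TA^Tu^j\ge2M-1\ge M$. The indices in $T$ contribute nonpositive terms to the left side. □

Recall that $N_k$ is *regularly varying of index $\alpha$* if $N_{\lceil\lambda k\rceil}/N_k\to\lambda^\alpha$ for every $\lambda>0$.

**Lemma 12.** *Assume (A3) and $\Delta=0$. Let $N_k$ be regularly varying of index $\alpha\in(0,2]$, and let $s_k\to\infty$.*

*(i) $R_k-B_k=o(s_k)$ almost surely.*

*(ii) With $\zeta_k=(E_k,e_k)$,*
$$\Big(s_k^{-1}\sum_{j\le k}\zeta_j,\ \sqrt{N_k}\,\zeta_k\Big)\Rightarrow\big(\sqrt{1-\alpha/2}\,\mathcal Z+\sqrt{\alpha/2}\,\mathcal Z',\ \mathcal Z\big),$$
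*where $\mathcal Z,\mathcal Z'$ are independent centered Gaussian vectors with the covariance of the coefficients.*

*(iii) There is a constant $K$ such that, almost surely, at least $n+1$ components of $u^k$ exceed $k^{-K}$ for all large $k$.*

*Proof.* (i) By (5) and (8), $\|B_k\|\le k^{1-\alpha/2+o(1)}=O(s_kN_k^{1/4})$. Apply Lemma 7(ii) and (iii).

(ii) Both components are weighted sums of the centered observations, with squared weights summing to one. Their correlation coefficient is $k/(s_k\sqrt{N_k})$, which tends to $\sqrt{1-\alpha/2}$ by (8) and Karamata's theorem.

The largest weight in the first component is $s_k^{-1}\sum_{j\le k}N_j^{-1}$. It tends to zero, because (8) gives $\sum_{j_0\le j\le k}N_j^{-1}\le s_k/\sqrt{N_{j_0}}$ for every $j_0$. Hence Lindeberg's theorem applies.

(iii) Put $d=m(n+1)$. The sample mean of the coefficients has density at most $CN_k^d$. If $n$ rows form a matrix with smallest singular value at most $\delta$, then one of them lies within $\sqrt n\,\delta$ of the span of the others. Inside a fixed ball, such coefficient vectors have Lebesgue measure $O(\delta)$.

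Take $\delta=k^{-2}N_k^{-d}$. By the Borel-Cantelli lemma and the law of large numbers, eventually all $n\times n$ submatrices of $A+E_k$ have smallest singular value above $\delta$. Let $T$ index the $n$ largest components of $u^k$. Then $(A+E_k)^Tu^k=0$ gives $\delta/m\le C\max_{i\notin T}u_i^k$. Since $N_k$ grows polynomially, (iii) follows. □

**Theorem 13.** *Let (A1)–(A3) hold and let the problem be of type II. If $N_k$ is regularly varying of positive index and $\limsup_ks_k/\ln k>0$, then*
$$\limsup_{k\to\infty}\|x^k-x^*\|/s_k=\infty\quad\text{with probability one.}$$

*Proof.* The hypothesis implies $s_k\to\infty$, so the index $\alpha$ is at most $2$.

(a) *Choice of a direction.* Some element of $U$, and hence some vertex $u^\circ$, has a support $S$ that is not spanning. The vectors $(a_i,1)$ with $i\in S$ are linearly independent, so $|S|\le n$. Moreover, $u^\circ$ is the only element of $U$ supported in $S$. A generic small perturbation $z\ne0$ of $-\mathbf 1_{I\setminus S}$ therefore has two properties:

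- $u^\circ$ is the unique maximizer of $z^Tq$ over $q\in U$;
- for every $\xi\in\Re^n$, no $n+2$ of the numbers $a_i^T\xi+z_i$ coincide.

The second property excludes only finitely many proper subspaces of vectors $z$.

(b) *Choice of time windows.* Fix an infinite set $\mathcal K$ on which $s_k/\ln k$ is bounded away from zero, and fix an integer $\ell$. By Lemma 12(ii), the event
$$\|B_k/s_k-\ell z\|<1,\qquad\|\sqrt{N_k}E_k-\mathbf 1c^T\|<\tfrac12,\qquad\|\sqrt{N_k}e_k\|<1$$
has probability bounded away from zero for large $k$.

The observations numbered $N_k+1,\dots,N_{2k}$ are independent of this event. Require that the sum of their centered slope matrices, divided by $\sqrt{N_{2k}}$, lie within $1/4$ of $-(1+2^{-\alpha/2})\mathbf 1c^T$. For large $k$, this has probability at least some $\pi_0>0$ independent of $\ell$. By Kolmogorov's inequality, there is a constant $\Lambda$, also independent of $\ell$, such that all their centered partial sums are bounded by $\Lambda\sqrt{N_k}$ with probability at least $1-\pi_0/2$.

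When all these conditions hold and $k$ is large, $(k,2k)$ is a $1$-reversal and $\|e_j\|\le(\Lambda+1)/\sqrt{N_k}$ for $k\le j\le2k$. By (8), we then have

$$\max_{k\le j\le2k}\|B_j/s_k-\ell z\|\le\Lambda+2.\tag{14}$$

Consider the lower limit of the left side of (14) over those $k\in\mathcal K$ for which $(k,2k)$ is a $1$-reversal. It is at most $\Lambda+2$ with positive probability. A finite permutation of the observations changes $B_j$ by a bounded amount and affects only finitely many reversals, so it leaves this lower limit unchanged. The bound thus holds almost surely.

On almost every path we can now choose $k=k_\ell\in\mathcal K$ tending to infinity so that $(k,2k)$ is a $1$-reversal and, with $L=\ell s_k$,

$$\max_{k\le j\le2k}\|R_j/L-z\|\to0\qquad(\ell\to\infty).\tag{15}$$

Here we used Lemma 12(i) and $s_{2k}\le2s_k$, which follows from (8). We have $L/\ln k\to\infty$, and $L=o(k)$ because $R_k=o(k)$. Lemma 7(i) gives $X_j=O(L)$ on the window. Dividing (9) by $L$ and using Theorem 8, we obtain $u^k\to u^\circ$.

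(c) *Contradiction.* Suppose that $x^j=O(s_j)$ on this path. Then $x^j=o(L)$ uniformly on the window. Let $J_j$ index the $n+1$ largest components of $u^j$.

Take any $j=j_\ell\in[k,2k]$ and pass to a subsequence on which $X_j/L\to\xi$. By (6) and (15), $y_i^j/L$ tends to $a_i^T\xi+z_i$ for $i\in I_0$, and to $-\infty$ otherwise. Let $T$ be the set on which this limit is largest. By (a), $|T|\le n+1$. Outside $T$ we have $u_i^j\le e^{-\gamma L}$, which decays faster than every power of $k$. Lemma 12(iii) therefore forces $J_j=T$ eventually. If $j<2k$, then also $X_{j+1}/L\to\xi$, and so $J_{j+1}=T$.

Since the choice of $j_\ell$ was arbitrary, $J_j$ is constant on the whole window for large $\ell$. Pass to a subsequence on which it is a fixed set $J$ and the preceding argument applies at both endpoints. The components of $u^k$ and $u^{2k}$ outside $J$ then decay faster than every power of $k$. Thus $S\subset J$, and $J$ is positively spanning by Lemma 11(ii).

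However, $n+1$ vectors that positively span $\Re^n$ have only one linear dependence up to scaling, and all its coefficients are nonzero. The dependence $u^\circ$ has at most $n$ nonzero coefficients. This is a contradiction. □

**Theorem 14.** *Let (A1)–(A3) hold and let the problem be of type III. The sequence $x^k$ is unbounded with probability one in each of the following cases:*

*(i) $\limsup_k(\ln N_k)/k<2\Delta/t$, and $\liminf_kN_{\lceil\lambda k\rceil}/N_k>1$ for every $\lambda>1$;*

*(ii) $N_ke^{-2\Delta k/t}$ has a finite positive limit.*

*Proof.* Suppose that $x^k$ is bounded on a path on which the preceding almost sure statements hold. For each integer $\ell$, use Lemma 11(i) to choose a reversal $(k,k')$ with $k\ge\ell$. In case (i), choose a $1$-reversal with $k'=\lceil(1+1/\ell)k\rceil$. In case (ii), choose an $\ell$-reversal with $k'=k+1$.

In both cases $k'/k\to1$. Along a subsequence, $X_k/k$ and $X_{k'}/k'$ therefore have a common limit $\bar x$, and $t\ln N_{k'}/(2k')\to\theta\le\Delta$.

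By (5) and Theorem 8, $T_r(\bar x)$ is balanced for $r<\theta$. By (12), the multipliers outside $T_\theta(\bar x)$ are $o(N_{k'}^{-1/2})$ at both times. Lemma 11(ii) shows that $T_\theta(\bar x)$ is positively spanning, and hence also balanced. Lemma 2 gives $\bar x=x^*=0$, so $\theta\ge\Delta$. In case (i), this is a contradiction.

In case (ii), continue along the subsequence. The sampling errors are summable, so $R_k=O(1)$, and (9) gives $\max_iy_i^k=O(1)$. Thus, up to factors bounded above and away from zero,

$$u_i^k\asymp\exp((a_i^TX_k+kb_i)/t).\tag{16}$$

We claim that $a_i^TX_k=O(1)$ whenever $b_i>-\Delta$. Use induction over the distinct values $-r>-\Delta$ of the $b_i$, in decreasing order. Let $X'$ be the projection of $X_k$ on the orthogonal complement of $\{a_i:b_i>-r\}$. By induction, $X_k-X'=O(1)$.

Multiply (7) by $e^{kr/t}X'$. The terms with $b_i>-r$ vanish. The terms with $b_i<-r$ and the right side tend to zero, by (12) and (5). Hence
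$$\sum_{i:\,b_i=-r}e^{kr/t}u_i^k\,a_i^TX'\to0,$$
and in this sum $e^{kr/t}u_i^k\asymp e^{a_i^TX'/t}$. The function $se^{s/t}$ is bounded below, so each $a_i^TX'$ in the sum is bounded above. A strictly positive dependence on the balanced set $T_r(0)$ then bounds them below. This proves the claim.

Pass to a further subsequence on which each $\sqrt{N_k}u_i^k$ is bounded or tends to infinity. Let $T$ be the set of indices of the second kind. The ratios $u_i^{k+1}/u_i^k$ are bounded and $\ell\to\infty$, so $T$ is positively spanning by Lemma 11(ii).

By (12), $b_i\ge-\Delta$ on $T$. By the definition of $\Delta$, equality holds for some $i\in T$. For all such indices, (16) gives $a_i^TX_k\to+\infty$, while the other values $a_i^TX_k$ with $i\in T$ are bounded. This contradicts the existence of a strictly positive dependence on $T$. □

Combining these results gives the main theorem.

**Theorem 15.** *Let (A1)–(A3) hold, and let $t>0$ and the positive initial multiplier be arbitrary.*

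*(i) For type I, $x^k\to x^*$ with probability one for every schedule.*

*(ii) For type II and $N_k\sim k^\alpha(\ln k)^{-\beta}$ with $\alpha>0$ and $\beta\in\Re$, $x^k\to x^*$ with probability one if $\alpha>2$, or if $\alpha=2$ and $\beta<1$. For all other such $\alpha,\beta$, $\limsup_kF(x^k)=\infty$ with probability one.*

*(iii) For type III and $N_k\sim e^{\mu k}$, $x^k\to x^*$ with probability one if $\mu>2\Delta/t$. For $0<\mu\le2\Delta/t$, and for every schedule in (ii), $\limsup_kF(x^k)=\infty$ with probability one.*

*Proof.* In (ii), $s_k$ is bounded for $\alpha>2$ and equals $k^{1-\alpha/2+o(1)}$ for $\alpha<2$. For $\alpha=2$, we have $s_k^2\asymp\sum_{2\le j\le k}(\ln j)^\beta/j$. This is $O((\ln k)^{2\sigma})$ for some $\sigma<1$ if $\beta<1$, and is at least $\gamma(\ln k)^2$ if $\beta\ge1$. All assertions now follow from Theorems 10, 13, and 14 and the coercivity of $F$. □

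For type I, the same analysis identifies the asymptotic error. For almost every $z\in\Re^m$, let $q(z)$ denote the unique maximizer of $z^Tq$ over $U$.

**Theorem 16.** *Let (A1)–(A3) hold, let the problem be of type I, and let $N_k$ be regularly varying of index $\alpha\in(0,2)$. Then*
$$\sqrt{N_k}(x^k-x^*)\Rightarrow-P(q(\tilde Z))Z,\qquad\tilde Z=\sqrt{1-\alpha/2}\,Z+\sqrt{\alpha/2}\,Z',$$
*where $Z,Z'$ are independent centered Gaussian vectors with the covariance of $f(x^*,\omega)$.*

*Proof.* Since $x^k\to0$ and $u^k$ approaches $U$, (4) gives $u^k-u^{k-1}\to0$. The maps $H^{-1}$ and $P$ are Lipschitz near $U$. In the notation of Lemma 9, it follows that
$$\delta_k-\delta_{k-1}=O(\|E_k-E_{k-1}\|)+o(\|E_k\|).$$
Moreover, $\mathbb E\|E_k-E_{k-1}\|^2\le C(N_{k-1}^{-1}-N_k^{-1})=o(N_k^{-1})$. Hence $h_k=e_k+o_P(N_k^{-1/2})$.

On the segment from $p_k-h_k$ to $p_k$, the weights $v_i(p)$ are proportional to $u_i^k(1+o(1))$. The first bracket in (13) is exponentially small, so
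$$\sqrt{N_k}\,x^k=-P(u^k)\sqrt{N_k}\,e_k+o_P(1).$$

By (9), Lemma 7(i), and Lemma 12(i), almost surely $u^k\to q(z)$ along every subsequence on which $B_k/s_k$ tends to a point $z$ with a unique maximizer. Such points form an open set of full measure on which $q$ is locally constant. Since $B_k/s_k$ has a nonsingular Gaussian limit, $u^k-q(B_k/s_k)\to0$ in probability. Lemma 12(ii) completes the proof. □

**Remark 17.** By complementarity, $-P(q(Z))Z$ minimizes $\max_{i\in I_0}(a_i^T\xi+Z_i)$ over $\xi$, which is the limit problem for exact SAA solutions. The algorithm selects its active functions using $\tilde Z$ in place of $Z$, because the multipliers retain the errors of earlier, smaller samples. The two laws agree when the multiplier is unique.

## 4. Examples

This section illustrates the theorems by exactly solvable examples and compares them with the strictly convex case. In both examples $n=1$ and $f_i(x,\omega)=g_i(x)+\omega_ix+\omega_i'$. The noise variables are independent and uniform on $[-\varepsilon,\varepsilon]$, for any $\varepsilon>0$.

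**Example 1.** Let $(g_1,g_2,g_3)=(x-\tau,\,-x-\tau,\,0)$. The nucleolus is $0$, and all three types occur.

- For $\tau<0$, the only multiplier is $(\frac12,\frac12,0)$. The problem is of type I, and every schedule works.
- For $\tau=0$, we have $F(x)=|x|$ and $(0,0,1)\in U$, so the problem is of type II. With $N_k=k^2$, the iterates converge. With $N_k=k$, Theorem 13 gives $\limsup|x^k|/\sqrt k=\infty$ almost surely.
- For $\tau>0$, the problem is of type III with $\Delta=\tau$. For $\tau=1$ and $t=0.1$, a geometric schedule works only if the sample grows by a factor greater than $e^{20}$ at each iteration.

**Example 2.** Let $(g_1,g_2,g_3)=(x,-x,2x)$. The multiplier is not unique, but the problem is of type I. The vertices of $U$ are $(\frac12,\frac12,0)$ and $(0,\frac23,\frac13)$. The limit in Theorem 16 is $(Z_2-Z_1)/2$ when $(\tilde Z_1+\tilde Z_2)/2>(2\tilde Z_2+\tilde Z_3)/3$, and $(Z_2-Z_3)/3$ otherwise.

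Theorem 10(iv) shows that the thresholds disappear when the slopes are known. They also disappear under strict convexity. The proof adapts the entropy argument of [4].

**Proposition 18.** *Assume (A2). In place of (A1), suppose that each $f_i(\cdot,\omega)$ is convex, each $f_i(x,\cdot)$ is integrable, each $g_i$ is strictly convex, and $F$ is coercive. Then $x^k$ converges with probability one to the unique solution $x^*$.*

*Proof.* Almost surely, the convex functions $\hat g_{N,i}$ converge to $g_i$ uniformly on bounded sets, and Step 2 is eventually solvable. Let $U$ be the compact set of Kuhn-Tucker multipliers. On the unit sphere about $x^*$, we have $\sum q_ig_i\ge v^*+\gamma$ uniformly in $q\in U$. By convexity, $\sum q_i\hat g_{N_k,i}\ge v^*-o(1)$ on all of $\Re^n$, uniformly in $q\in U$.

Let $\hat v_k$ be the optimal value in Step 2, so that $\limsup\hat v_k\le v^*$. Put $D(u)=\min_{q\in U}\sum q_i\ln(q_i/u_i)\ge0$. By (4),

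$$D(u^k)\le D(u^{k-1})+(\hat v_k-v^*+o(1))/t.\tag{17}$$

Suppose that $\hat v_k\to v^*$ and $u^{k-1}\to u$ along a subsequence. The function $t\ln\sum u_ie^{g_i/t}$ is then at least $v^*$ everywhere and at most $v^*$ at $x^*$. Hence $u\in U$, and $x^*$ is the only minimizer of this function. Along the subsequence, it follows that $x^k\to x^*$, $u^k\to u$, and $D(u^k)\to0$.

Together with (17), this shows that for each $\epsilon>0$ there is $\eta>0$ such that $D(u^k)\le\max\{\epsilon,D(u^{k-1})-\eta\}$ for large $k$. Thus $D(u^k)\to0$. Then (17) gives $\hat v_k\to v^*$, and so $x^k\to x^*$. □

## 5. Conclusions

For linear stochastic minimax problems satisfying (A1)–(A3), the sample growth needed by the nonlinear Lagrange algorithm is determined by the geometry of the expected problem. Any growth suffices for type I. On the scales of Theorem 15, the threshold is $k^2/\ln k$ for type II and $e^{2\Delta k/t}$ for type III, and the iterates are unbounded at both thresholds. Averaged iterates and multipliers remain consistent for every schedule, so averages are the safe output when the type is unknown.

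The divergence theorems require a bounded joint density and regular growth of the sample size. Singular noise distributions, irregular schedules, and problems that mix affine and curved component functions remain to be classified.
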